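# Inference for the Number of Topics via the Hierarchical Dirichlet Process: A Sharp Threshold in Document Length for Corpora Generated by LDA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hierarchical Dirichlet process (HDP) is often used in place of Latent Dirichlet Allocation (LDA) so that the number of topics need not be specified. Inconsistency results for Dirichlet process mixtures have led to the advice that it should not be used to estimate that number. We determine when this advice is correct. Suppose that $D$ documents of $n$ words are generated by LDA, with $K\ge 2$ topics drawn from a Dirichlet distribution on a fixed vocabulary of more than $K$ words, and let $D\to\infty$ with $\log n\le D^{o(1)}$. With gamma priors on both concentration parameters of the HDP, the posterior distribution of the number of topics concentrates at $K$ if and only if $n/\log D\to\infty$. When $n\to\infty$ and $n/\log D$ has a finite limit, the number of surplus topics has an explicit negative binomial limit. If instead the top-level concentration $\gamma$ is fixed, and $n$ grows faster than every power of $\log D$, the limit is Poisson with mean $\gamma\log 2$. In these regimes we also find the exact order of the Bayes factor between the two models.

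*Key words and phrases:* Bayes factor, hierarchical Dirichlet process, latent Dirichlet allocation, posterior consistency, topic modelling.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) explains the words of a corpus through a small number of topics, which the documents use in different proportions. We begin with some notation. The vocabulary has $V$ words, and a topic is a point of the simplex $\mathbb S$ of distributions on the vocabulary. The corpus $\boldsymbol w=(w_{di})$ has $D$ documents of $n$ words each. Let $H=\mathrm{Dir}_V(\eta,\dots,\eta)$, where $\eta>0$, and let $a^*\in(0,\infty)^K$. The LDA model with $K$ topics is the following hierarchy.

1. The topics $\beta_1,\dots,\beta_K$ are drawn independently from $H$.
2. The proportions $\theta_1,\dots,\theta_D$ are drawn independently from $\mathrm{Dir}_K(a^*)$.
3. The words of document $d$ are drawn independently from $\sum_k\theta_{dk}\beta_k$.

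The usual symmetric model is the case in which the entries of $a^*$ are equal.

The value of $K$ is rarely known. Chen and Doss (2019) put a prior on it and develop an algorithm for approximating its posterior distribution. The main alternative is the hierarchical Dirichlet process (HDP) of Teh et al. (2006). This model has infinitely many topics, of which a finite number $T$ occur in the corpus, and it is common to report the posterior distribution of $T$. Chen and Doss advise against this practice, citing the inconsistency of Dirichlet process mixtures. They also note the lack of formal comparisons between the two models.

The evidence behind this advice comes from mixtures with a single level. Miller and Harrison (2013, 2014) showed that when the concentration parameter is fixed, the number of clusters is not consistent for the number of components. Ascolani (2026) showed that it grows logarithmically with the sample size. Ascolani et al. (2023) found that a prior on the concentration parameter restores consistency for certain kernels, notably when the components have separated, bounded supports.

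For hierarchical models, Camerlenghi et al. (2019) studied the prior distribution of the number of clusters. Nguyen (2016) proved contraction of the posterior of the base measure in Wasserstein distance, and Do et al. (2025) obtained identifiability and contraction rates for LDA, allowing too many topics. Such rates do not determine $T$, because a topic of very small weight counts as much as any other. We know of no previous result on the limit of the posterior distribution of $T$.

In this paper we find that limit for corpora generated by lines 1–3, with $2\le K<V$ fixed, $D\to\infty$ and $\log n\le D^{o(1)}$. The document-level concentration parameter of the HDP always has a prior. The answer depends on the top-level concentration parameter $\gamma$ and on the length of the documents, as Table 1 shows.

| | *Short documents* | *Long documents* |
|---|---|---|
| Gamma prior on $\gamma$ | Inconsistent if $n=O(\log D)$. Negative binomial limit for $T-K$ if $n\to\infty$ and $n/\log D\to\lambda<\infty$. | Consistent if $n/\log D\to\infty$. |
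| Fixed $\gamma$ | $T\to\infty$ if $n=O(\log D)$. | Poisson$(\gamma\log2)$ limit for $T-K$ if $\log n/\log\log D\to\infty$. |

Table 1: Posterior behavior of the number of topics under the HDP.

Thus the HDP with gamma priors on both concentration parameters, which is the specification used by Teh et al. (2006), recovers $K$ exactly when $n$ is large compared with $\log D$.

The reason for the threshold is geometric. Under LDA, the word frequencies of all $D$ documents lie within about $(\log D/n)^{1/2}$ of an affine space of dimension $K-1$. When this distance is small, a typical extra topic is exposed by any one document in which it has a sizable share. When the distance is not small, an extra topic can occur in a polynomial number of documents and remain undetected.

The proofs follow the pattern of tests and prior mass estimates of Ghosal et al. (2000). However, correct and incorrect values of $T$ have marginal likelihoods that may differ only by a constant, so we cannot lose even a logarithmic factor. We obtain this precision by averaging over line 1 of the model and using the exact independence properties of the Dirichlet process.

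The paper is organized as follows. Section 2 describes the HDP and collects the facts about it that we need. Section 3 states the results. Section 4 derives the limit laws and the order of the Bayes factor from four lemmas. Section 5 discusses the scope of the results. The lemmas and Theorem 2 are proved in the Appendix.

# 2 The Hierarchical Dirichlet Process: Description and Basic Identities

The HDP topic model is the following hierarchy.

1. $\gamma\sim\pi$ and, independently, $\alpha$ is drawn from a density $f$.
2. $G\sim\mathrm{DP}(\gamma H)$.
3. $G_1,\dots,G_D$ are drawn independently from $\mathrm{DP}(\alpha G)$.
4. Each word of document $d$ independently receives a topic from $G_d$, and is drawn from that topic.

We write $Q$ for the joint distribution of all these variables, $q(\boldsymbol w)$ for the marginal probability of the corpus, and $T$ for the number of distinct topics drawn in line 4. We write $P$ and $p(\boldsymbol w)$ for the corresponding objects under LDA. Given $G_d$, the words of document $d$ are independent with distribution $\mu_d=\int b\,G_d(db)$. Their empirical distribution is $\hat\mu_d$.

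The facts below are standard; see Teh et al. (2006) and Ghosal and van der Vaart (2017, Chapters 4 and 14).

*The Chinese restaurant franchise.* Given $(\alpha,G)$, the words of each document are divided into *tables* by a Chinese restaurant process with parameter $\alpha$. Each table independently receives a *dish* from $G$, and its words are drawn from that dish. With $(\alpha)_n$ the rising factorial, a document has probability

$$P_{\alpha,G}(v_1,\dots,v_n)=\sum_{\sigma}\frac{\alpha^{|\sigma|}}{(\alpha)_n}\prod_{S\in\sigma}(|S|-1)!\int\prod_{i\in S}b_{v_i}\,G(db),\tag{2.1}$$

where $\sigma$ ranges over the partitions of $\{1,\dots,n\}$. Solving recursively for the term with $|\sigma|=1$ shows that the moments of $G$ of order $J$ are polynomials in $\alpha$ and the law of the first $J$ words. Do et al. (2025) give this inversion explicitly.

The number of tables in a document is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i)$, $0\le i<n$. The expected number of tables of size $j$ is

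$$\frac{\alpha}{j}\,\frac{\Gamma(n+1)\,\Gamma(n+\alpha-j)}{\Gamma(n+1-j)\,\Gamma(n+\alpha)}.\tag{2.2}$$

*Sums over atoms.* For $h\ge0$, summing over ordered $k$-tuples of distinct atoms $b_j$ of $G$, with weights $x_j$, we have

$$E\Big[\sum h(x,b,G)\,\Big|\,\gamma\Big]=\gamma^k\int E\,h\Big(x,b,\sum_jx_j\delta_{b_j}+yG'\Big)\,y^{\gamma-1}\prod_{j=1}^k\frac{dx_j}{x_j}H(db_j).\tag{2.3}$$

Here $y=1-\sum_jx_j>0$ and $G'\sim\mathrm{DP}(\gamma H)$.

*Cells.* Let $C_1,\dots,C_L$ be a partition of $\mathbb S$ with $h_l=H(C_l)>0$, and let $\bar G_l=G(\cdot\mid C_l)$. Given $\gamma$, the $\bar G_l$ are independent Dirichlet processes. They are independent of the vector $(G(C_l))_l$, which is $\mathrm{Dir}_L(\gamma h_1,\dots,\gamma h_L)$. Where all its entries exceed a fixed positive number, the density of this vector is at most

$$C\,\Gamma(\gamma)\prod_l\frac{h_l^{\gamma h_l}}{\Gamma(\gamma h_l)}\le C'\gamma^{L-1}\qquad\text{for all }\gamma>0,\tag{2.4}$$

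by Stirling's formula and the relation $\Gamma(x)\sim1/x$ at zero.

Finally, if $\hat\mu$ is the empirical distribution of $j$ independent draws from a distribution $\mu$ on a finite set, the bounded differences inequality gives

$$\Pr\big(\|\hat\mu-\mu\|\ge(1+u)/\sqrt j\big)\le e^{-u^2},\qquad u\ge0.\tag{2.5}$$

All norms and distances between vectors are Euclidean.

# 3 The Posterior Distribution of the Number of Topics

This section has three parts. Section 3.1 treats the case where $\gamma$ has a prior, Section 3.2 the case where it is fixed, and Section 3.3 compares the two models. The following conditions are assumed throughout.

- A1 The corpus is generated by the LDA model of Section 1, with $K$, $V$, $\eta$ and $a^*$ fixed and $2\le K<V$.
- A2 The density $f$ is continuous and positive on $(0,\infty)$. The distribution $\pi$ is either a point mass or a gamma distribution with shape $s>0$. In the latter case we put $r=K-1+s$.
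- A3 $D\to\infty$, and $n=n_D\ge1$ satisfies $\ell:=1+\log n=D^{o(1)}$.

Convergence in probability refers to $P$, and so includes the randomness of $\boldsymbol\beta=(\beta_1,\dots,\beta_K)$.

## 3.1 A Gamma Prior on the Top-Level Concentration

For $\xi,b\in\mathbb S$ define

$$I(\xi)=\min_{\mu\in\mathrm{conv}(\beta_1,\dots,\beta_K)}\mathrm{KL}(\xi\,\|\,\mu),\qquad I_b(\xi)=\min_{\mu\in\mathrm{conv}(\beta_1,\dots,\beta_K,b)}\mathrm{KL}(\xi\,\|\,\mu).$$

For $0\le\lambda<\infty$ let

$$u_\lambda(b)=\sup_{\xi\in\mathbb S}\Big[\min\Big\{1,\frac{1+\lambda I(\xi)}2\Big\}-\lambda I_b(\xi)\Big],\qquad \tau_\lambda(\boldsymbol\beta)=\int u_\lambda(b)\,H(db),\tag{3.1}$$

and let $\tau_\infty=1$.

**Theorem 1** *Assume A1–A3, with a gamma prior on $\gamma$. Suppose that $n\to\infty$ and $n/\log D\to\lambda\in[0,\infty]$, and write $\tau=\tau_\lambda(\boldsymbol\beta)$. Then*

$$\sum_{j\ge0}\Big|Q(T=K+j\mid\boldsymbol w)-\frac{\Gamma(r+j)}{\Gamma(r)\,j!}\,\tau^r(1-\tau)^j\Big|\to0\qquad\text{in probability.}$$

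*In particular, $Q(T=K\mid\boldsymbol w)\to\tau^r$ in probability.*

**Remark 1** The proof shows that an extra topic $b$ of weight $D^{-u}$ can be detected when $u<u_\lambda(b)$, and cannot when $u>u_\lambda(b)$. So $u_\lambda$ is a detection boundary for a sparse mixture. The idea of computing such a boundary from the exponent of a Hellinger distance appears in Cai and Wu (2014).

We have $1/2\le u_\lambda\le1$, and $u_0=1/2$. The function $u_\lambda(b)$ is jointly continuous in $(\boldsymbol\beta,b)$ at interior points, so $\tau_\lambda$ is continuous at interior $\boldsymbol\beta$. Since $u_\lambda=1/2$ on the convex hull of the topics, $\tau_\lambda<1$ for every finite $\lambda$. Taking $\xi=b$ in (3.1) shows that $\tau_\lambda\to1$ as $\lambda\to\infty$. The limiting probability of the correct answer therefore equals $2^{-r}$ at $\lambda=0$ and tends to 1 as $\lambda\to\infty$.

The next theorem is less precise, but it allows documents of bounded length and a fixed $\gamma$.

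**Theorem 2** *Assume A1–A3 and $n=O(\log D)$, and let $k$ be a positive integer.*

1. *With a gamma prior on $\gamma$, $Q(T>k\mid\boldsymbol w)$ is bounded away from zero in probability.*
2. *With $\gamma$ fixed, $Q(T>k\mid\boldsymbol w)\to1$ in probability.*

**Corollary 1** *Assume A1–A3, with a gamma prior on $\gamma$. Then $Q(T=K\mid\boldsymbol w)\to1$ in probability if and only if $n/\log D\to\infty$.*

**Proof** Sufficiency is Theorem 1 with $\lambda=\infty$. If $n/\log D$ does not tend to infinity, apply Theorem 2 along a subsequence on which it is bounded. $\square$

## 3.2 A Fixed Top-Level Concentration

**Theorem 3** *Assume A1–A3, with $\gamma$ fixed, and suppose that $\log n/\log\log D\to\infty$. Then*

$$\sum_{j\ge0}\Big|Q(T=K+j\mid\boldsymbol w)-2^{-\gamma}\frac{(\gamma\log2)^j}{j!}\Big|\to0\qquad\text{in probability.}$$

In contrast with Dirichlet process mixtures, the number of surplus topics stays bounded in probability, and its limit does not depend on $K$, $V$, $\eta$ or $a^*$. The constant $\log 2$ has a simple source. Table sizes are spread evenly on a logarithmic scale between 1 and $n$, so half of all tables have fewer than $\sqrt n$ words. A topic that occupies only a few such tables is lost in the sampling noise. Doubling the number of tables creates about $\gamma\log2$ new dishes on average.

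## 3.3 The Bayes Factor Between LDA and the HDP

**Theorem 4** *Assume A1–A3.*

1. *With a gamma prior on $\gamma$ and $n\to\infty$,*
$$\log\frac{p(\boldsymbol w)}{q(\boldsymbol w)}=\frac K2\log D+r\log\log D+O_P(1).$$
2. *With $\gamma$ fixed and $\log n/\log\log D\to\infty$,*
$$\log\frac{p(\boldsymbol w)}{q(\boldsymbol w)}=\Big(\frac K2+\gamma\Big)\log D+\gamma\log\log n+O_P(1).$$

The left side is the total log predictive score that the HDP loses, document by document, to the LDA model that is given the true $K$ and $a^*$. The term $(K/2)\log D$ is the usual cost of learning the $K$ entries of $a^*$. With a prior on $\gamma$, the remaining cost is only of order $\log\log D$.

**Remark 2** Convergence in probability is preserved by a fixed absolutely continuous change in the law of $\boldsymbol\beta$. Hence Theorems 1–3 and Corollary 1 also hold when the true topics are drawn from any joint density on $\mathbb S^K$. In particular, $\eta$ need not be correctly specified.

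# 4 Reduction to $K$ Topics and a Remainder of Small Mass

In Section 4.1 we localize the problem and bound the marginal likelihood from below. In Section 4.2 we show that $G$ consists of $K$ atoms and a small remainder, and we deduce Theorems 1, 3 and 4.

The letters $c$ and $C$ denote positive constants that do not depend on $D$. A sequence is *negligible* if it is $O(D^{-A})$ for every $A$. We write $a_+=\sum_ka_k$, and put

$$z_D=\int\gamma^{K-1}(D\ell)^{-\gamma}\,\pi(d\gamma),\qquad e_D=D^{-K/2}z_D.$$

Thus $z_D\asymp(\log D)^{-r}$ for a gamma prior, and $z_D\asymp(D\ell)^{-\gamma}$ for fixed $\gamma$. In both cases $e_D\ge D^{-C}$.

## 4.1 Localization

Almost surely the topics are affinely independent interior points of $\mathbb S$. Fix such a configuration $\boldsymbol\beta^\circ$ and a small $\epsilon_0<1/4$. Let $U_k$ be the closed ball of radius $\epsilon_0$ about $\beta_k^\circ$, and let $\mathcal A$ be the closed ball of radius $2\epsilon_0$ about $a^*$. We take $\epsilon_0$ so small that $\mathcal A\subset(0,\infty)^K$, and that any points chosen within $2\epsilon_0$ of the respective $\beta^\circ_k$ are interior and affinely independent.

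Let $\Psi=\mathcal A\times\prod_kU_k$. For $\psi=(a,\boldsymbol\beta)\in\Psi$, let $P_\psi$ be the law of the corpus when $\alpha=a_+$ and $G=\sum_k(a_k/a_+)\delta_{\beta_k}$. This is LDA with given topics and Dirichlet parameter $a$.

Choose a partition of $\mathbb S$ into cells $C_k\supset U_k$, put $\bar a_k=\alpha G(C_k)$, and define

$$\mathcal N=\{(\alpha,G):\ \|\bar a-a^*\|\le\epsilon_0,\ \ \bar G_k(U_k)\ge1-\epsilon_0\text{ for all }k\}.$$

For a closed ball $B\subset\prod_kU_k$ centered at $\boldsymbol\beta^\circ$, let $P_B=P(\cdot\mid\boldsymbol\beta\in B)$, with corpus probabilities $p_B(\boldsymbol w)$. For an integer $J$, let $m(\alpha,G)$ be the law of $J$ words of a document, and let $m(\psi)$ be the same law under $P_\psi$. Put

$$\mathcal M=\{m(a^*,\boldsymbol\beta):\boldsymbol\beta\in B\},\qquad\Delta(\alpha,G)=\mathrm{dist}\big(m(\alpha,G),\mathcal M\big).$$

**Lemma 1** *For every sufficiently small $\epsilon_0$ there are $J\ge2$ and $B$ with the following properties.*

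1. *$\|m(\psi)-m(\psi')\|\ge c\|\psi-\psi'\|$ for all $\psi,\psi'\in\Psi$.*
2. *Let $\bar G_1,\dots,\bar G_K,G'$ be any distributions with $\bar G_k(U_k)\ge1-\epsilon_0$, let $0\le y\le\epsilon_0$, and let $G_a=(1-y)\sum_k(a_k/a_+)\bar G_k+yG'$. Then, uniformly in these choices,*
$$\int_{\mathcal A}\exp\{-D\Delta(a_+,G_a)^2/4\}\,da\le CD^{-K/2}.$$
3. *$Q(\mathcal N^c\cap\{\Delta\le D^{-1/3}\})=o(e_D)$.*

When $n\ge J$, let $\hat m$ be the empirical law of the first $J$ words of the documents, and let $A_t=\{\mathrm{dist}(\hat m,\mathcal M)\le t/\sqrt D\}$. By Chebyshev's inequality and (2.5),

$$P_B(A_t^c)\le t^{-2},\qquad P_{\alpha,G}(A_t)\le C_t\exp\{-D\Delta(\alpha,G)^2/2\}.\tag{4.1}$$

Hence $Q(\mathcal N^c\cap A_t)=o(e_D)$ for every $t$.

Next consider parameters of the form

$$\alpha=a_+,\qquad G=(1-y)\sum_k\frac{a_k}{a_+}\delta_{\beta_k}+yG',\qquad\psi=(a,\boldsymbol\beta)\in\Psi,\tag{4.2}$$

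where $G'$ does not charge the $\beta_k$. For small $y$ the representation is unique. Write $\zeta=(\gamma,y,G')$. By (2.3) and the substitution $x_k=(1-y)a_k/a_+$, the prior on this set is the product $\Lambda(d\psi)\,\nu(d\zeta)$, where

$$\Lambda(d\psi)=a_+f(a_+)\prod_k\frac{da_k}{a_k}H(d\beta_k),\qquad\nu(d\zeta)=\pi(d\gamma)\,\frac{\gamma^Ky^{\gamma-1}}{1-y}\,dy\ \mathrm{DP}(dG';\gamma H).\tag{4.3}$$

The law $P_{\psi,\zeta}$ of the corpus under (4.2) has a convenient description. Generate a *clean* corpus $\boldsymbol w^\circ$ from $P_\psi$, together with its tables. *Mark* each table independently with probability $y$. Then give each marked table a new dish from $G'$, and redraw its words.

Let $M$ be the total number of tables and $N$ the number of distinct new dishes. Each $\beta_k$ occurs on an unmarked table except with probability $e^{-cD}$. So $T=K+N$ except with negligible probability.

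**Lemma 2** $\displaystyle\lim_{\epsilon\downarrow0}\ \limsup_{D\to\infty}P_B\big(q(\boldsymbol w)<\epsilon\,e_D\,p_B(\boldsymbol w)\big)=0.$

We use this lemma in the following form. Let $E_t$ be sets of corpora with $\lim_t\limsup_DP_B(E_t^c)=0$, and let $h\ge0$. By Markov's inequality,

$$\sum_{\boldsymbol w\in E_t}q(\boldsymbol w)h(\boldsymbol w)=o(e_D)\text{ for every }t\quad\Longrightarrow\quad h(\boldsymbol w)\to0\text{ in }P_B\text{-probability.}\tag{4.4}$$

## 4.2 The Remainder and the Limit Laws

We distinguish three cases.

- Case I: $\gamma$ has a gamma prior, $n\to\infty$, and $n/\log D\to\lambda<\infty$.
- Case II: $\gamma$ has a gamma prior and $n/\log D\to\infty$.
- Case III: $\gamma$ is fixed and $\log n/\log\log D\to\infty$.

In each case we define a bound $y_D$ and a set $F$ of corpora.

In Case I put $y_D=D^{-1/2}\log^2D$. Let $F$ be the event that the empirical law of $\hat\mu_1,\dots,\hat\mu_D$ is within Hellinger distance $D^{-1/2}(\log D)^V$ of the law of $\hat\mu_1$ under some $P_{\psi'}$, $\psi'\in\Psi$. The variable $\hat\mu_1$ takes at most $(n+1)^V$ values. So the expected squared Hellinger distance between the empirical and true laws is at most $(n+1)^V/D$.

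In Cases II and III put $y_D=D^{-1}\log^2D$ and

$$\varepsilon_D=\min\{(\log D/n)^{1/4},\ n^{-1/2}\log D\}.$$

Then $\varepsilon_D\to0$ and $n\varepsilon_D^2/\log D\to\infty$. By (2.5), under any parameter,

$$\max_d\|\hat\mu_d-\mu_d\|\le\varepsilon_D\quad\text{except with negligible probability.}\tag{4.5}$$

A *flat* is a $(K-1)$-dimensional affine subspace of the affine hull of $\mathbb S$. Let $F$ be the event that all the $\hat\mu_d$ lie within $\varepsilon_D$ of one flat.

In all three cases $P_\psi(F)\to1$ uniformly on $\Psi$. Let $\mathcal D$ be the set of parameters (4.2) with $y\le2y_D$, and from now on restrict $\nu$ to $y\le 2y_D$. Let $\mathcal L_{\boldsymbol\beta}$ be the limit law in Theorem 1 or Theorem 3, as appropriate, with $\mathcal L_{\boldsymbol\beta}(j)=0$ for $j<0$.

**Lemma 3** *In Cases I–III, $Q(\mathcal D^c\cap A_t\cap F)=o(e_D)$ for every $t$.*

**Lemma 4** *In Cases I–III there is a function $z$ on $\Psi$, with $0<z(\psi)\le Cz_D$, such that the quantities $q_j(\boldsymbol w)=\int_\Psi z(\psi)\mathcal L_{\boldsymbol\beta}(j)P_\psi(\boldsymbol w)\,\Lambda(d\psi)$ satisfy*

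$$\sum_{\boldsymbol w\in A_t\cap F}\ \sum_{j\in\mathbb Z}\big|Q(\boldsymbol w,\,T=K+j,\,\mathcal D)-q_j(\boldsymbol w)\big|=o(e_D)\qquad\text{for every }t.\tag{4.6}$$

**Proof of Theorems 1, 3 and 4** By Lemma 3 we may delete $\mathcal D$ from (4.6). With $q_*=\sum_jq_j$, we have

$$q(\boldsymbol w)\sum_j\Big|Q(T=K+j\mid\boldsymbol w)-\frac{q_j(\boldsymbol w)}{q_*(\boldsymbol w)}\Big|\le2\sum_j\big|Q(\boldsymbol w,T=K+j)-q_j(\boldsymbol w)\big|.$$

Apply (4.4) with $E_t=A_t\cap F$. In $P_B$-probability, the posterior law of $T-K$ approaches $(q_j/q_*)_j$, which is a mixture of the laws $\mathcal L_{\boldsymbol\beta'}$ with $\boldsymbol\beta'\in\prod_kU_k$.

Given $\epsilon>0$, Remark 1 lets us choose $\epsilon_0$ so that these laws are within $\epsilon$ of each other in total variation. The posterior law is then within $2\epsilon$ of $\mathcal L_{\boldsymbol\beta}$ with $P_B$-probability tending to 1. As $\boldsymbol\beta^\circ$ varies, countably many of the balls $B$ cover almost every $\boldsymbol\beta$. This proves Theorems 1 and 3.

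For Theorem 4 we may pass to subsequences, and so assume one of Cases I–III. By (4.1) and Part 2 of Lemma 1, $\sum_{\boldsymbol w\in A_t}q_*(\boldsymbol w)\le C_te_D$. Hence $Q(A_t\cap F)\le C_te_D$, and Markov's inequality shows that $q/(e_Dp_B)$ is bounded in $P_B$-probability. Its reciprocal is bounded in probability by Lemma 2.

Also $p_B/p\le1/P(\boldsymbol\beta\in B)$ and $P_B(p_B/p\le\epsilon)\le\epsilon$. Thus $\log(p/q)+\log e_D$ is bounded in $P_B$-probability for each $B$, and therefore in $P$-probability. $\square$

# 5 Discussion

Conclusions about Dirichlet process mixtures do not carry over automatically to the HDP. For short documents they do, and a gamma prior on $\gamma$ does not repair the inconsistency. For long documents the second level of the hierarchy matters, because each document is an accurate observation of a point in the convex hull of the topics. Under A1–A3, the HDP with a gamma prior on $\gamma$ is then a consistent procedure for estimating $K$.

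The results have several limitations. The vocabulary and $K$ are fixed, the documents have equal lengths, and the corpus is assumed to follow LDA. The topics are random, as the LDA model stipulates, and we do not prove convergence for every fixed value of $\boldsymbol\beta$. For fixed $\gamma$, we have not treated the lengths between those of Theorems 2 and 3. Finally, we give no rates. The proofs involve quantities of order $\log\log D/\log D$, so the limits may be approached slowly.

# Appendix

**Proof of Lemma 1**

Write $m_J$ to show the dependence on $J$. Note that $m_J$ determines the expectations of all polynomials in $\mu_1$ of degree at most $J$. Let $\psi^\circ=(a^*,\boldsymbol\beta^\circ)$, let $\theta\sim\mathrm{Dir}_K(a^*)$, and let $\mu=\sum_k\theta_k\beta_k^\circ$.

*Proof of Parts 1 and 2* We first show that the differential of $\psi\mapsto m_{J_0}(\psi)$ at $\psi^\circ$ is injective for some $J_0$. The kernels decrease with $J$, so it suffices to consider a vector $(\dot a,\dot{\boldsymbol\beta})$ that lies in all of them. Put

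$$v=\sum_k\theta_k\dot\beta_k,\qquad\varsigma=\sum_k\dot a_k(\log\theta_k-E\log\theta_k).$$

Then

$$E[\nabla h(\mu)\cdot v]+E[h(\mu)\varsigma]=0$$

for all polynomials $h$, and hence for all continuously differentiable $h$.

Taking $h$ to vanish on the flat through $\boldsymbol\beta^\circ$ shows that $v$ is tangent to this flat. So $v$ is an affine vector field on the flat. Let $\varrho$ be the density of $\mu$ there. Integration by parts gives $\varsigma=\operatorname{div}v+v\cdot\nabla\log\varrho$ in the interior of the support. The right side is a rational function of $\theta$. Letting one $\theta_k$ tend to zero along a line, with the others bounded away from zero, shows that $\dot a_k=0$.

Hence $E[\nabla h(\mu)\cdot v]=0$ for all $h$, so the flow of $v$ preserves the law of $\mu$. A continuous flow of affine maps that preserves a simplex fixes its vertices. Thus $\dot{\boldsymbol\beta}=0$, which proves injectivity.

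Part 1 now follows for small $\epsilon_0$ and every $J\ge J_0$, because $\Psi$ is convex and $m_{J_0}$ is a marginal of $m_J$.

For Part 2, (2.1) shows that the derivative of $a\mapsto m_{J_0}(a_+,G_a)$ is within $O(\epsilon_0)$ of $\partial_am_{J_0}(\psi^\circ)$, uniformly in the stated choices. By injectivity, for small $\epsilon_0$,

$$\big\|m_{J_0}(a_+,G_a)-m_{J_0}(a'_+,G_{a'})-m_{J_0}(a^*,\boldsymbol\beta)+m_{J_0}(a^*,\boldsymbol\beta')\big\|\ge c\|a-a'\|$$

for all $a,a'\in\mathcal A$ and $\boldsymbol\beta,\boldsymbol\beta'\in\prod_kU_k$. So $\{a\in\mathcal A:\Delta\le x\}$ has diameter at most $Cx$ and volume at most $Cx^K$. Integrating over $x$ gives Part 2.

*Proof of Part 3* Formula (2.1) extends continuously to the compact space of pairs $(\alpha,G)$ with $\alpha\in[0,\infty]$, where $G$ has the weak topology. Let $\mathcal Z$ be the compact set of pairs under which $\mu_1$ has the law of $\mu$. We claim that every point of $\mathcal Z$, other than the one given by $\psi^\circ$, has $\alpha<\infty$ and a $G$ with infinite support.

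If $\alpha=\infty$, then $\mu_1$ is constant, which is impossible. If $\alpha=0$, then $G$ is the law of $\mu$, which has infinite support. Suppose now that $0<\alpha<\infty$ and that $\alpha G=\sum_ja'_j\delta_{b_j}$ is a finite sum with positive coefficients.

Choose a linear functional that is injective on the set of all $b_j$ and $\beta_k^\circ$. Denote its values at $b_j$, $\beta_k^\circ$ and $\mu$ by $x_j$, $x_k^\circ$ and $X$. For $\operatorname{Im}z>0$ let $S_\sigma(z)=E(z-X)^{-\sigma}$. The classical identity for Dirichlet means (see Cifarelli and Regazzini 1990) gives

$$S_\alpha(z)=\prod_j(z-x_j)^{-a_j'},\qquad S_{a^*_+}(z)=\prod_k(z-x_k^\circ)^{-a_k^*}.$$

Take $\sigma>\alpha$ such that $\sigma-a_+^*$ is a nonnegative integer. Then $S_\sigma$ is a multiple of a derivative of $S_{a_+^*}$. If $x_j$ is not one of the $x_k^\circ$, it follows that $|S_\sigma(x_j+iu)|\le\min(C,u^{-\sigma})$ for $u>0$. The beta integral gives

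$$S_\alpha(z)=\text{const}\cdot\int_0^\infty S_\sigma(z+iu)\,u^{\sigma-\alpha-1}\,du.$$

So $S_\alpha(x_j+iu)$ stays bounded as $u\downarrow0$, which contradicts the product formula. Hence every $b_j$ is one of the $\beta_k^\circ$. By affine independence the law of $\mu$ determines that of $\theta$, so $a'=a^*$. This proves the claim.

Fix a large integer $L$, and let $(\alpha',G')$ be a point of $\mathcal Z$ with infinite support. Partition $\mathbb S$ into $L$ continuity sets of $G'$, each with positive mass under $G'$ and $H$. The conditional distributions of $G'$ on these cells are linearly independent, so their moment vectors of some order $J'$ are too. There is therefore an open neighborhood $\mathcal U$ of $(\alpha',G')$ on which $\alpha$ is bounded, the cell masses are bounded below, and the conditional moment vectors are uniformly linearly independent.

Let $J\ge J'$, and condition on $\gamma$, $\alpha$ and the conditional distributions on the cells. By the inversion of (2.1), confining $m_J$ to a ball of radius $x$ within $\mathcal U$ confines the cell masses to a set of diameter $Cx$. By (2.4), this event has prior probability at most $Cx^{L-1}$. Since $\mathcal M$ is covered by $Cx^{-K(V-1)}$ balls of radius $x$,

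$$Q(\mathcal U\cap\{\Delta\le D^{-1/3}\})\le CD^{-(L-1-K(V-1))/3}=o(e_D),$$

provided that $L$ was chosen large enough.

The pair given by $\psi^\circ$ is interior to $\mathcal N$. So the interior of $\mathcal N$ and finitely many sets $\mathcal U$ cover $\mathcal Z$. The compact sets $\{m_J=m_J(\psi^\circ)\}$ decrease to $\mathcal Z$, so this cover contains one of them. We take its index $J$ to exceed $J_0$ and the finitely many $J'$. The cover then also contains $\{\|m_J-m_J(\psi^\circ)\|\le2x_0\}$ for some $x_0>0$. Choosing $B$ so that $\mathcal M$ lies within $x_0$ of $m_J(\psi^\circ)$ completes the proof. $\square$

**Proof of Lemma 2**

Restrict (4.3) to $\boldsymbol\beta\in B$, $\|a-a^*\|\le D^{-1/2}$ and $y\le1/(D\ell)$. This set has prior mass at least $ce_D$. By Chernoff's bound, $M\le CD\ell$ except with negligible probability. On that event, no table is marked with probability $(1-y)^M\ge c$. Therefore

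$$q(\boldsymbol w)\ge ce_D\,[\bar p(\boldsymbol w)-\mathrm{err}(\boldsymbol w)].$$

Here $\bar p$ is the average of $P_\psi$ over $\boldsymbol\beta\sim P_B$ and $a$ uniform in the ball, and $\mathrm{err}\ge0$ has a negligible sum. Markov's inequality gives $\mathrm{err}/p_B\to0$ in $P_B$-probability.

By convexity and data processing,

$$\mathrm{KL}(p_B\,\|\,\bar p)\le D\sup_a\mathrm{KL}\big(\mathrm{Dir}_K(a^*)\,\|\,\mathrm{Dir}_K(a)\big)\le C,$$

where the supremum is over the ball. Hence $P_B(\log(p_B/\bar p)>u)\le(C+1)/u$, and the lemma follows. $\square$

**Proof of Lemma 3**

We use two geometric facts. First, the density of $H$ has a finite $L^{1+c}$ norm for some $c>0$, and flats have positive codimension because $K<V$. By Hölder's inequality,

$$H\{b:\mathrm{dist}(b,A)\le\delta\}\le C\delta^c\qquad\text{for every flat }A.\tag{A.1}$$

Second, suppose that each $b_k$ is within $2\epsilon_0$ of $\beta_k^\circ$ and within $\delta$ of a flat $A$. For small $\delta$ the projections of the $b_k$ on $A$ are uniformly affinely independent, so

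$$\big|\mathrm{dist}(\xi,A)-\mathrm{dist}\big(\xi,\mathrm{aff}(b_1,\dots,b_K)\big)\big|\le C\delta\qquad\text{for all }\xi\in\mathbb S.\tag{A.2}$$

Put $\delta_D=(\log D)^{-1/3}$ in Case I. In Cases II and III put $\delta_D=9\varepsilon'$, where $\varepsilon'=\max(\varepsilon_D,1/D)$. Let $\mathcal S$ be the event that $G\{b:\mathrm{dist}(b,A)>\delta_D\}\le y_D$ for some flat $A$. We already know that $Q(\mathcal N^c\cap A_t)=o(e_D)$, so two steps remain.

*Step 1: $Q(\mathcal N\cap\mathcal S^c\cap A_t\cap F)$ is negligible.*

In Case I, (4.1) lets us assume that $\Delta\le D^{-1/2}\log D$. Let $A$ be the flat through topics that attain this distance. The function $\mathrm{dist}(\cdot,A)^2$ is the squared norm of an affine map, so (2.1) with two words gives

$$\frac1{1+\alpha}\int\mathrm{dist}(b,A)^2\,G(db)\le E_{\alpha,G}\,\mathrm{dist}(\mu_1,A)^2\le C\Delta.$$

Since $\alpha$ is bounded on $\mathcal N$, Markov's inequality shows that $\mathcal S$ holds for large $D$.

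In Cases II and III, choose a family of at most $D^C$ flats that approximates every flat passing within distance 1 of $\mathbb S$, in the sense that the distance functions agree on $\mathbb S$ to within $1/D$. On $F$ and the event (4.5), all the $\mu_d$ lie within $3\varepsilon'$ of one member $A$ of this family.

Fix $(\alpha,G)\in\mathcal N\cap\mathcal S^c$ and $A$, and let $\phi=P_{\alpha,G}(\mathrm{dist}(\mu_1,A)>3\varepsilon')$. By Sethuraman (1994), $\mu_1$ has the law of $Wb+(1-W)\mu'$, where $W\sim\mathrm{Beta}(1,\alpha)$, $b\sim G$, and the copy $\mu'$ of $\mu_1$ are independent. If $W\ge1/2$, $\mathrm{dist}(b,A)>9\varepsilon'$ and $\mathrm{dist}(\mu',A)\le3\varepsilon'$, then this point is more than $3\varepsilon'$ from $A$. Thus $\phi\ge2^{-\alpha}y_D(1-\phi)$, and so $\phi\ge cy_D$. A union bound gives $D^Ce^{-c\log^2D}$, which is negligible.

*Step 2: $Q(\mathcal N\cap\mathcal S\cap\mathcal D^c\cap A_t)=o(e_D)$.*

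Given $G$, draw auxiliary points $b_k\sim\bar G_k$ independently. On $\mathcal N\cap\mathcal S$, with conditional probability at least $2^{-K}$, every $b_k$ lies in $U_k$ and within $\delta_D$ of the flat in the definition of $\mathcal S$.

Suppose that this occurs, and let $O_b$ be the $C\delta_D$-neighborhood of $\mathrm{aff}(b_1,\dots,b_K)$. By (A.2), $G(O_b^c)\le y_D$. Outside $\mathcal D$, the complement of $\{b_1,\dots,b_K\}$ has mass greater than $2y_D$. Consequently the variables

$$X_k=\bar G_k(O_b^c),\qquad Y_k=\bar G_k(O_b\setminus\{b_k\})$$

satisfy

$$X_k\le Cy_D\ \text{ for all }k,\qquad Y_k>y_D\ \text{ for some }k.\tag{A.3}$$

Given $\gamma$ and $b$, the $\bar G_k$ are independent, with laws $\mathrm{DP}(\gamma H|_{C_k}+\delta_{b_k})$. Put $u_k=\gamma H(C_k\setminus O_b)$ and $v_k=\gamma H(C_k\cap O_b)$. Then $X_k\sim\mathrm{Beta}(u_k,1+v_k)$ and $Y_k/(1-X_k)\sim\mathrm{Beta}(v_k,1)$ are independent.

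For $x\le1/2$, comparison with $\Pr(X_k\le1/2)$ gives $\Pr(X_k\le x)\le2^{v_k}(2x)^{u_k}$. Also $\Pr(Y_k/(1-X_k)>y_D)\le v_k\log(1/y_D)$. By (A.1), $H(O_b)\le\rho:=C\delta_D^c$, and $\rho\to0$. Hence (A.3) has conditional probability at most

$$\gamma\rho\,(\log D)\,(Cy_D)^{\gamma(1-\rho)}.$$

Given $\gamma$, the vector $\bar a$ is independent of the $\bar G_k$ and of $b$. By (2.4), its density on $\mathcal A$ is at most $C\gamma^{K-1}$. We apply (4.1) and integrate over $\bar a$ first, using Part 2 of Lemma 1 with $y=0$. This bounds the probability in Step 2 by

$$C_t\,D^{-K/2}\rho\,\log D\int\gamma^K(Cy_D)^{\gamma(1-\rho)}\,\pi(d\gamma).\tag{A.4}$$

In Cases I and II the integral is $O((\log D)^{-r-1})$, so (A.4) is $O(\rho\,e_D)$. In Case III, the relations $\log D=n^{o(1)}$ and $\ell=D^{o(1)}$ give $\rho\,(\ell\log D)^A\to0$ for every $A$. So (A.4) is $O(\rho\,\ell^\gamma(\log D)^{1+2\gamma}e_D)$. In each case it is $o(e_D)$. $\square$

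**Proof of Lemma 4**

*Cases I and II: a common reduction.* Here the total mass of $\nu$ satisfies $|\nu|\asymp z_D$. Let $\bar\nu=\nu/|\nu|$. Up to a factor $1+O(y_D)$ in its density, $\bar\nu$ has the following form. The variable $\gamma$ has a gamma distribution with shape $r$ and rate $\log(1/y_D)+O(1)$. Given $\gamma$, the variable $(y/2y_D)^\gamma$ is uniform on $(0,1)$.

We will define an indicator $\chi=\chi(\boldsymbol\beta,\zeta)$ and an integer $Z=Z(\zeta)$ for which

$$\mathcal E(\boldsymbol\beta,\zeta):=\sup_{a\in\mathcal A}\sum_{\boldsymbol w\in F}\sum_j\big|P_{\psi,\zeta}(\boldsymbol w,T=K+j)-\chi\,1\{Z=j\}P_\psi(\boldsymbol w)\big|\to0\tag{A.5}$$

in $\bar\nu$-probability, for each $\boldsymbol\beta\in\prod_kU_k$.

If the sum in (A.5) is restricted to $A_t$, then by (4.1) it is also at most $C_t(e^{-D\Delta_1^2/2}+e^{-D\Delta_0^2/2})$. Here $\Delta_1$ and $\Delta_0$ are the values of $\Delta$ at $(\psi,\zeta)$ and at $\psi$. Take the geometric mean of the two bounds and apply Part 2 of Lemma 1. The error integrated against $\Lambda\times\nu$ is then at most

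$$C_t\,e_D\int_{\prod_kU_k}\int\mathcal E^{1/2}\,d\bar\nu\,dH^K=o(e_D).$$

It therefore suffices to prove (A.5), and to show that for each $\boldsymbol\beta$ the sequence $(\bar\nu(\chi=1,Z=j))_j$ converges in $\ell^1$ to a positive multiple of $\mathcal L_{\boldsymbol\beta}$. Dominated convergence in $\boldsymbol\beta$ then gives (4.6).

*Case II.* Take $\chi=1$, $Z=0$ and $z(\psi)=|\nu|$. The expected number of marked tables is at most $CD\ell y$. For every $\epsilon>0$,

$$\bar\nu(D\ell y>\epsilon)\le C\,\frac{\log(2\ell\log^2D/\epsilon)}{\log D}\to0$$

by A3. This proves (A.5).

*Case I.* Write $yG'=\sum_jx_j\delta_{b_j}$ and $x_j=D^{-u_j}$. We first identify the law of these points.

Given $\gamma$, and up to a factor $1+O(y_D)$ in the density, $yG'$ is a gamma process conditioned to have mass at most $2y_D$. Equivalently, its points form a Poisson process with intensity $\gamma x^{-1}e^{-x}dx\,H(db)$ on $x\le2y_D$, conditioned on $\sum_jx_j\le2y_D$. The conditioning event has probability at least $1-\gamma$ by Markov's inequality, and $\gamma\to0$. So we may ignore the conditioning.

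It follows that $g=\gamma\log D$ converges to a gamma variable with shape $r$ and rate $1/2$. Jointly with $g$, the points $(u_j,b_j)$ with $u_j\le2$ converge in total variation to a Poisson process with intensity $g\,du\,H(db)$ on $(1/2,2]\times\mathbb S$. The other atoms have total mass $o_P(D^{-2})$.

Let $Z=\#\{j:u_j\le1\}$, and let $\chi$ indicate that $u_j>u_\lambda(b_j)$ for all $j$. Given $g$, the limiting probability of $\{\chi=1,Z=j\}$ is $e^{-g/2}[g(1-\tau)]^j/j!$. Integrating over $g$ gives

$$2^{-r}\frac{\Gamma(r+j)}{\Gamma(r)\,j!}(1-\tau)^j=(2\tau)^{-r}\mathcal L_{\boldsymbol\beta}(j).$$

So we take $z(\psi)=|\nu|(2\tau)^{-r}$, and it remains to prove (A.5).

The corpus has between $D$ and $Dn$ tables. Hence

$$P_{\psi,\zeta}(N\ne Z)\le\sum_{x_j\ge1/D}e^{-Dx_j}+\sum_{x_j<1/D}\min(1,Dnx_j).$$

Under the Poisson process the right side has conditional mean at most $\gamma(2+\log n)$, which tends to zero. So $T=K+Z$ with probability tending to 1.

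It now suffices to show that $P_{\psi,\zeta}$ approaches $P_\psi$ in total variation when $\chi=1$, and that $P_{\psi,\zeta}(F)\to0$ when $\chi=0$. By discarding a set of arbitrarily small $\bar\nu$-probability, we may assume the following for some $\kappa\in(0,1/4)$:

- $y\le D^{-1/2-\kappa}$, and the atoms with $u_j>2$ have total mass at most $D^{-2}$;
- there are at most $1/\kappa$ other atoms;
- each of these has $\min_vb_{jv}\ge\kappa$ and $|u_j-u_\lambda(b_j)|\ge\kappa$.

Let $p_0$ and $p_1$ be the laws of $\hat\mu_1$ under $P_\psi$ and $P_{\psi,\zeta}$. For $b\in\mathbb S$, let $p^b(\xi)$ be the expected number of tables in a clean document such that redrawing that table alone from $b$ produces $\hat\mu_1=\xi$. We claim that, for every possible value $\xi$ of $\hat\mu_1$,

$$n^{-C}\le p_0(\xi)\,e^{nI(\xi)}\le n^C,\qquad n^{-C}\le\big(p_0(\xi)+p^b(\xi)\big)\,e^{nI_b(\xi)}\le n^C.\tag{A.6}$$

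To see this, decompose $p_0$ and $p_0+p^b$ according to the numbers of words assigned to the topics. By (2.2) and the Dirichlet-multinomial formula, each vector of topic counts has weight between $n^{-C}$ and $n^C$. Now compare with $n$ independent words drawn from a mixture $\mu$ of the topics. Under such a mixture a vector of topic counts has probability at most 1. It has probability at least $(n+1)^{-K-1}$ when the mixing proportions equal its own. The probability of $\xi$ under $\mu$ is $e^{-n\mathrm{KL}(\xi\|\mu)}$ up to a factor $(n+1)^V$. Maximizing over $\mu$ gives (A.6).

Put $S(\xi)=\sum_jx_je^{-nI_{b_j}(\xi)}$. Separating documents with no mark, one mark, and several marks, we obtain

$$n^{-C}S-Cny\,p_0\ \le\ p_1-p_0\ \le\ n^CS+R_2,\qquad R_2\ge0,\quad\sum_\xi R_2(\xi)\le n^2y^2.$$

The squared Hellinger distance $h^2(p_0,p_1)$ is comparable to $\sum_\xi(p_1-p_0)^2/(p_1+p_0)$. Up to factors $n^C$ and additive terms $n^Cy^2$, it therefore equals $\max_\xi\min\{S,S^2/p_0\}$. The additive terms are at most $D^{-1-\kappa}$.

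By (A.6), atom $j$ contributes to $D\min\{S,S^2/p_0\}$ at $\xi$ a power of $D$ with exponent

$$\min\big\{1-u_j-\lambda I_{b_j}(\xi),\ \ 1-2u_j-2\lambda I_{b_j}(\xi)+\lambda I(\xi)\big\}+o(1).$$

The possible values of $\xi$ become dense in $\mathbb S$. Comparing with (3.1), we conclude that, uniformly in $a$,

$$Dh^2(p_0,p_1)\le D^{-\kappa/2}\ \text{ if }\chi=1,\qquad Dh^2(p_0,p_1)\ge D^{\kappa/2}\ \text{ if }\chi=0.\tag{A.7}$$

Under both models the documents are independent, and the order of the words is uniform given $\hat\mu_d$. So the first inequality settles the case $\chi=1$.

Suppose that $\chi=0$. With probability tending to 1, the empirical law of the $\hat\mu_d$ is within Hellinger distance $D^{-1/2}(\log D)^V$ of $p_1$. If $F$ also occurs, there is a $\psi'\in\Psi$ whose law $p_0'$ satisfies $h(p_1,p_0')\le D^{-1/2+o(1)}$.

The law of $J$ words is obtained from that of $\hat\mu_1$ by sampling without replacement, and the remainder $yG'$ changes it by $O(y)$. Part 1 of Lemma 1 therefore gives $\|\psi-\psi'\|\le D^{-1/2+o(1)}$. By (2.1), the log probability of each document is $Cn$-Lipschitz on $\Psi$. So $h(p_0,p_0')$, and hence $h(p_0,p_1)$, is at most $D^{-1/2+o(1)}$. This contradicts (A.7), and so $P_{\psi,\zeta}(F)\to0$.

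*Case III.* All the estimates below are uniform in $\psi$. Fix $\kappa\in(0,1/4)$. Call a table *small* if it has at most $n^{1/2-\kappa}$ words, and *large* if it has at least $n^{1/2+\kappa}$. Put $\bar M=Da_+\log n$ and $A=\mathrm{aff}(\beta_1,\dots,\beta_K)$. Except with negligible probability, the clean corpus and its tables have the following properties.

1. The numbers of tables, small tables and large tables are $\bar M$ times $1+o(1)$, $\frac12-\kappa+o(1)$ and $\frac12-\kappa+o(1)$. No document has more than $D^{1/10}$ tables.
2. The word frequencies of every document are within $\varepsilon_D$ of $A$. The word counts of every table are within $n\varepsilon_D$ of their mean given its dish.
3. For each $k$, at least $cD$ documents have word frequencies within $\epsilon_0$ of $\beta_k$.

For the first property, the means follow from (2.2). The number of tables in a document has $k$th moment $O(\ell^k)$ for every $k$, so A3 and the Marcinkiewicz–Zygmund inequality give the concentration. The second property follows from (2.5), and the third from Hoeffding's inequality.

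Fix a clean configuration with these properties. By the *weight* of an event we mean the $\nu$-integral of its conditional probability. The total weight is $|\nu|\le Cz_D(\ell\log^2D)^\gamma$. Except with negligible weight, at most $\sqrt D/2$ tables are marked, and the redrawn word counts of each are within $n\varepsilon_D$ of their mean.

We first show that

$$F\cap\{\text{some large table is marked}\}\ \text{ has weight }o(z_D).\tag{A.8}$$

The probability that some document has two marks is at most $D^{6/5}(2y_D)^2\le D^{-1/2}$. Suppose that no document does, and that $F$ holds. By the third property there are $K$ unmarked documents, one near each $\beta_k$. These are within $\varepsilon_D$ both of $A$ and of the flat provided by $F$. By (A.2), every $\hat\mu_d$ is then within $C\varepsilon_D$ of $A$.

Replacing the dish $\beta_k$ of a table of size $j$ by $b$ changes $\hat\mu_d$ by $(j/n)(b-\beta_k)+O(\varepsilon_D)$. So the new dish of a large marked table must lie within $Cn^{-\kappa}\log D$ of $A$. Each new dish has marginal law $H$. By (A.1) and a union bound over tables, the weight in (A.8) is, up to a negligible term, at most

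$$|\nu|\,\big[D^{-1/2}+CMy_D(n^{-\kappa}\log D)^c\big]=o(z_D).$$

Next let $M'$ be the number of small tables, or the number of tables that are not large. The event that all marks fall among these tables has weight

$$\gamma^K\int_0^{2y_D}y^{\gamma-1}(1-y)^{M-M'-1}\,dy\sim\gamma^K\Gamma(\gamma)(M-M')^{-\gamma}.\tag{A.9}$$

Subtracting the two cases shows that the event that no large table is marked, but some table of intermediate size is, has weight at most $(C\kappa+o(1))z_D$. Also, by (A.8) and (A.9), $F$ has weight at most $Cz_D$.

For fixed $R$, the event that exactly $R$ tables are marked, all of them small, has weight asymptotic to

$$\gamma^K\bar M^{-\gamma}\,\frac{\Gamma(\gamma+R)}{R!}\Big(\frac12-\kappa\Big)^R.$$

The sum of these expressions agrees asymptotically with (A.9), so the approximation holds in $\ell^1$ with error $o(z_D)$.

Put $z(\psi)=\gamma^K\Gamma(\gamma)2^\gamma\bar M^{-\gamma}$. As $\kappa\downarrow0$, the weights divided by $z(\psi)$ tend in $\ell^1$ to $2^{-\gamma-R}(\gamma)_R/R!$. Given $R$, the variable $N$ is the number of distinct values in a sample of size $R$ from $G'$, so $E(u^N\mid R)=(\gamma u)_R/(\gamma)_R$. The limiting generating function of $N$ is thus

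$$\sum_{R\ge0}2^{-\gamma-R}\frac{(\gamma u)_R}{R!}=2^{\gamma(u-1)},$$

which is that of the Poisson law with mean $\gamma\log2$.

We must also show that a bounded number of small marked tables does not affect the law of the corpus. For this step, condition only on the sizes, dishes and marks of the tables, and on the new dishes. These determine $N$. The words of a document are then exchangeable, so it suffices to compare word counts.

In each document, the unmarked words number at least $n/2$. They are independent, and each takes every value with probability at least $c$. For any two vocabulary words, each unmarked word can therefore be represented as being, with probability $2c$, a fair choice between those two. Conditioning on which words are of this type shows that moving one count between the two changes the law of the count vector by at most $Cn^{-1/2}$ in total variation.

At most $Rn^{1/2-\kappa}$ words are redrawn. So the conditional laws of $\boldsymbol w$ and $\boldsymbol w^\circ$ differ by at most $CRn^{-\kappa}$.

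Letting $D\to\infty$ and then $\kappa\downarrow0$, we obtain

$$\sup_{\psi\in\Psi}\ \sum_{\boldsymbol w\in F}\sum_j\Big|\int P_{\psi,\zeta}(\boldsymbol w,T=K+j)\,\nu(d\zeta)-z(\psi)\mathcal L_{\boldsymbol\beta}(j)P_\psi(\boldsymbol w)\Big|=o(z_D).\tag{A.10}$$

Finally, if at most $\sqrt D/2$ tables are marked, then $\boldsymbol w\in A_t$ implies $\boldsymbol w^\circ\in A_{t+1}$. The event $F$ has weight at most $Cz_D$ for every clean configuration with properties 1–3. So by (4.1), the sum in (A.10) restricted to $A_t$ is at most $C_tz_De^{-D\Delta_0^2/2}$ plus a negligible term, where $\Delta_0$ is the value of $\Delta$ at $\psi$. Take the geometric mean of this bound and (A.10), and integrate using Part 2 of Lemma 1. This gives (4.6). $\square$

**Proof of Theorem 2**

Let $n\le\lambda_0\log D$. By the covering argument of Section 4.2 it suffices to work under $P_B$. By passing to subsequences, we may assume that $n\to\infty$ or that $n$ is constant.

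We first find a set $\mathcal G$ of parameters with $Q(\mathcal G\mid\boldsymbol w)\to1$ in probability, and a set $U\subset\mathbb S$ with $H(U)>0$, that have the following property. Suppose that $(\alpha,G)\in\mathcal G$ and $\tilde G=(1-x)G+xG''$, where $G''(U)=1$ and $x\le(k+1)D^{-4/5}$. Then, for large $D$,

$$\Big|\frac{P_{\alpha,\tilde G}(v_1,\dots,v_n)}{P_{\alpha,G}(v_1,\dots,v_n)}-1\Big|\le D^{-2/3}\qquad\text{for every document.}\tag{A.11}$$

If $n\to\infty$, take $\mathcal G=\mathcal N$ and $U=U_1$, with $\epsilon_0$ so small that $b_v/b'_v\le e^{1/(10\lambda_0)}$ for all $b,b'\in U_1$ and all $v$. The posterior probability of $\mathcal N$ tends to 1 by Lemma 1, (4.1) and (4.4). Since $G(U_1)\ge c$, passing from $G$ to $\tilde G$ multiplies each integral in (2.1) by a factor between $1-x$ and $1+CxD^{1/10}$. Each term has at most $n$ such factors, which gives (A.11).

If $n$ is constant, then for some $c_1>0$ every document has probability at least $3c_1$ under every $P_\psi$. Take $U=\mathbb S$, and let $\mathcal G$ be the set on which every document has probability at least $c_1$. The event that every possible document has empirical frequency at least $2c_1$ has $P_B$-probability tending to 1, and has negligible probability outside $\mathcal G$. So (4.4) applies. The two probabilities in (A.11) differ by at most $nx$, which again gives (A.11).

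Under $P_{\alpha,G}$, (A.11) shows that the log likelihood ratio of a document is bounded by $2D^{-2/3}$ in absolute value, and has mean at least $-D^{-4/3}$. By Hoeffding's inequality,

$$P_{\alpha,G}\big\{\boldsymbol w:\ P_{\alpha,\tilde G}(\boldsymbol w)<\tfrac12P_{\alpha,G}(\boldsymbol w)\big\}\le e^{-cD^{1/3}}.\tag{A.12}$$

Let $Z(G)$ now denote the number of atoms of $G$ with weight at least $D^{-9/10}$, and let $0<\gamma_0\le C$. Apply (2.3) to $k+1$ atoms with locations in $U$ and weights in $[D^{-9/10},D^{-4/5}]$. Take $h$ to be the likelihood of $\boldsymbol w$ times the indicator of the following conditions: $\gamma\in[\gamma_0,\sqrt D]$, and the normalized remainder $G'$ satisfies $Z(G')\le k$ and $(\alpha,G')\in\mathcal G$.

When a term on the left side of (2.3) is nonzero, $k<Z(G)\le2k+1$. So after integration over $\alpha$ and $\gamma$, the left side is at most $(2k+1)^{k+1}Q(\boldsymbol w,Z>k)$.

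On the right side, $y^{\gamma-1}\ge1/2$ for large $D$, and each added atom contributes a factor $\gamma H(U)(\log D)/10$. By (A.12), the likelihood is at least half of that under $G'$, apart from an error whose sum over $\boldsymbol w$ is negligible. Divide by $q(\boldsymbol w)$, and use (4.4) and the fact that $\pi(\gamma>\sqrt D)$ is negligible. This gives

$$Q(Z>k\mid\boldsymbol w)\ge c\,(\gamma_0\log D)^{k+1}\big[Q(Z\le k,\ \gamma\ge\gamma_0\mid\boldsymbol w)-o_P(1)\big].\tag{A.13}$$

Moreover, $Q(T<Z)\le D^{9/10}e^{-D^{1/10}}$ is negligible. So $Q(T>k\mid\boldsymbol w)\ge Q(Z>k\mid\boldsymbol w)-o_P(1)$.

*Proof of Part 1* Let $s'$ be the rate of $\pi$. Given the corpus, its $M$ tables and their $T$ distinct dishes, $\gamma$ has density proportional to

$$\gamma^{s+T-2}\,e^{-s'\gamma}\prod_{i=1}^{M-1}(1+\gamma/i)^{-1}.$$

Since $M\le Dn$, the factors after the power of $\gamma$ have a product between $c$ and 1 on $(0,1/\log D)$. Hence $Q(\gamma<\epsilon/\log D\mid\boldsymbol w)\le C\epsilon^s$ for $\epsilon<1$. Choose $\epsilon$ so that this is at most $1/4$, and put $\gamma_0=\epsilon/\log D$. Then (A.13) gives

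$$Q(Z>k\mid\boldsymbol w)\ge c\,\big[\tfrac34-Q(Z>k\mid\boldsymbol w)-o_P(1)\big].$$

So $Q(Z>k\mid\boldsymbol w)$, and hence $Q(T>k\mid\boldsymbol w)$, exceeds a positive constant with $P_B$-probability tending to 1.

*Proof of Part 2* Take $\gamma_0=\gamma$. The left side of (A.13) is at most 1, so $Q(Z\le k\mid\boldsymbol w)\to0$ in probability. $\square$

# References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* **110** 551–558.

Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research* **3** 993–1022.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory* **60** 2217–2232.

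Camerlenghi, F., Lijoi, A., Orbanz, P. and Prünster, I. (2019). Distribution theory for hierarchical processes. *The Annals of Statistics* **47** 67–92.

Chen, Z. and Doss, H. (2019). Inference for the number of topics in the latent Dirichlet allocation model via Bayesian mixture modeling. *Journal of Computational and Graphical Statistics* **28** 567–585.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics* **18** 429–442.

Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics* **28** 500–531.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

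Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. In *Advances in Neural Information Processing Systems* **26** 199–206.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman-Yor process mixtures for the number of components. *Journal of Machine Learning Research* **15** 3333–3370.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: Posterior concentration of the Dirichlet base measure. *Bernoulli* **22** 1535–1571.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica* **4** 639–650.

Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. *Journal of the American Statistical Association* **101** 1566–1581.
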